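# COORDINATION HAS A CUBIC PRICE: MINIMAX REGRET UNDER MANIPULATED SOCIAL EVIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A buyer who faces more sellers than it can try must rely on public scores, and a ring of sellers can falsify them. We determine, up to a factor $\ln^2(nT)$, the regret that such an attack can force. There are $n$ arms and $T$ rounds, and the underlying rewards are an arbitrary sequence fixed in advance. The learner sees its own outcome and a public cumulative score for each arm. An adversary who knows the learner's past coins may alter both scores and rewards. Let $H$ be the largest $R$ such that at least $R^2/T$ arms are displaced by at least $R$, or $\sqrt T$ if that is larger. We give an efficient learner that knows nothing about the attack. Its expected regret against any arm is $O(H\ln^2(nT))$ plus the most by which that arm was ever understated. Conversely, for every profile of displacement limits, every learner can be made to pay $\Omega(\min\{H,T\})$. A self-promotion budget $B$ therefore buys regret of order $\sqrt T+(BT)^{1/3}$, up to logarithms. A cap $c$ on each arm holds regret to order $\sqrt T+c$ however many arms collude, whereas scores alone cannot beat $\sqrt{cT}$ and outcomes alone cannot beat $\min\{T,\sqrt{nT}\}$.

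## 1 INTRODUCTION

With many arms, a learner's own history says little about most of its options (Bayati et al., 2020). If qualities can also change, bandit feedback alone gives regret of order $\min\{T,\sqrt{nT}\}$ (Auer et al., 2002). An accurate public record of every arm reduces this to $\sqrt{T\ln n}$. Real records are noisy and late, and part of them is written by the arms themselves.

Anonymous (2026) asks what colluding arms gain by fabricating such a record. That paper bounds fraud when rings appear as pure components of an interaction graph. For rings that hide, it caps each arm's endorsements and conjectures that, under Thompson sampling, the remaining damage is additive in the cap and does not grow with the ring. Its proved guarantee for capping concerns one stationary arm at a time. Summed over a ring, it is linear in the total fabrication, like the bound of Feng et al. (2020).

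We answer the underlying question for the best learner, with no graph, no stationarity and no restriction on the style of attack.

**Damage needs both numbers and volume (Section 3).** A ring of about $R^2/T$ arms, each overstated by up to $R$, forces regret of order $R$ on every learner (Theorem 1). The ring hides the best arm among look-alikes, at a total cost of about $R^3/T$.

**No self-promotion does better (Section 4).** One learner meets this bound, up to $\ln^2(nT)$, against all attacks at once (Theorem 2). The adversary may recruit arms during the run and change what they actually pay. Its only other lever is to understate the very arm that the learner is compared with.

**Contributions.**

1. A model of manipulated social evidence, and a single index $H$ that measures an attack (Section 2).
2. A lower bound of $\Omega(\min\{H,T\})$ for every displacement profile (Theorem 1).
3. A learner with regret $O(H\ln^2(nT))$ that tries only $O(H^2\ln^2(nT)/T)$ distinct arms, without knowing $H$ (Theorem 2).
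4. Rates for rings, caps and budgets that are tight up to logarithms (Corollary 1), and a fraud bound for capped endorsements that does not depend on ring size (Corollary 2).

## 2 SETUP

**Arms and scores.** Let $n,T\ge2$ be known. A *base table* $x_t(i)\in[0,1]$ gives the rewards in the absence of an attack. It is arbitrary, but fixed before the run. Round $t$ has three steps.

1. The adversary sets the actual rewards $r_t\in[0,1]^n$.
2. The learner draws an arm $I_t$ and observes $r_t(I_t)$.
3. The adversary publishes a real score $S_i(t)$ for every arm.

The adversary knows the base table and every coin the learner has drawn so far. Write
$$X_i(t)=\sum_{s\le t}x_s(i),\qquad G_i(t)=\sum_{s\le t}r_s(i),\qquad A(t)=\sum_{s\le t}r_s(I_s),$$
and set $S_i(0)=0$. Without an attack, $S_i=G_i=X_i$.

**Displacement.** The *displacement* and the *understatement* of arm $i$ are
$$c_i=\max_{0\le t\le T}\max\{|S_i(t)-X_i(t)|,\ |G_i(t)-X_i(t)|\},\qquad b_i=\max_{0\le t\le T}\big(G_i(t)-S_i(t)\big).$$
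Thus $0\le b_i\le2c_i$. Displacement counts only the largest cumulative error, so a score may swing by $c_i$ in every round at no further charge. A defection scheduled in advance belongs to the base table and displaces nothing. An attack is *promotional* if $b_i=0$ for all $i$.

**Coordination index.** With the displacements sorted as $c_{(1)}\ge\dots\ge c_{(n)}$, define
$$H=H(c)=\max\Big\{\sqrt T,\ \max_{m\le n}\min\{c_{(m)},\sqrt{mT}\}\Big\}.$$
This is an h-index: it is large only if many arms are each displaced by a lot. If $m\ge1$ arms have $c_i>H$, the definition forces $\sqrt{mT}\le H$. Hence
$$\#\{i:c_i>h\}\le h^2/T\qquad\text{for every }h\ge H.\tag{1}$$

**Regret and breadth.** We study
$$\mathrm{Reg}=\max_i\big(G_i(T)-b_i\big)-A(T).$$
The ordinary regret against arm $i$ is at most $\mathrm{Reg}+b_i$. For promotional attacks, Reg is the ordinary regret against the best arm. The *breadth* $D$ is the number of distinct arms pulled. Below, $C$ and the constants in $\Omega(\cdot)$ are absolute.

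## 3 WHAT EVERY LEARNER PAYS

**Theorem 1 (The index can be extracted).** *Fix limits $\bar c_1\ge\dots\ge\bar c_n\ge0$. For every learner, even one that knows the limits, there are a base table and a non-adaptive promotional attack with $r=x$ and $c_i\le\bar c_i$ for all $i$, such that*
$$\mathbb E[\mathrm{Reg}]=\Omega(\min\{H(\bar c),T\}).$$

*Proof sketch.* Let $R=\min\{H(\bar c),T\}$. Take about $R^2/T$ arms with limit at least $R$, and make one of them better by order $R/T$ per round. The limits suffice to show the same score for all of them. The learner is left with a bandit problem that it cannot solve in $T$ rounds. Appendix A gives the details. □

Three simpler constructions explain the form of the upper bound.

**Proposition 1 (What cannot be dropped).** *Let $b,c,M\le T$ be positive integers.*

*(a) If $n\ge2b$, understating one arm by $b$ can force expected ordinary regret $b/2$, although $H=\sqrt T$.*

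*(b) A learner that uses only the scores has expected regret $\Omega(\sqrt{cT})$ against some promotional attack with all $c_i\le c$.*

*(c) Let $M\le n$. If a learner has expected regret at most $T/2$ against all promotional attacks with $H\le\sqrt{MT}$, then $\mathbb E[D]\ge M/16$ against one of them.*

## 4 LEARNING FROM MANIPULATED SCORES

### 4.1 Race and audit

Race-and-audit uses the scores only to decide which arms enter a short list. It chooses among listed arms from its own outcomes. The list starts as $\{1\}$ and never shrinks. Set
$$L=\lceil6\ln(nT)\rceil,\qquad N=5L,\qquad P=10^4L^2.$$
The learner passes through *levels* $k=0,1,\dots$, each of which guesses the index. Level $k$ uses
$$h=2^k\sqrt T,\qquad Q=2\cdot4^k,\qquad w=400Lh.$$
We write $h_k,w_k$ when the level matters. *Time* $t$ is the moment after $S(t)$ is published, and level 0 starts at time 0.

A level that starts at time $t_0$ draws fresh, independent coins. Each arm receives a uniform *group* in $\{1,\dots,Q\}$ and an exponential variable $Z_i$ of mean 1. There is one *race* for each group $g$ and each *scale* $\sigma\in\{10w\cdot2^j:0\le j<L\}$. Its *top* and its *band* are
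$$U_{g,\sigma}(t)=\max_{i\in g}\big(S_i(t)+\sigma Z_i\big),\qquad \mathcal B_{g,\sigma}(t)=\{i\in g:S_i(t)+\sigma Z_i>U_{g,\sigma}(t)-\sigma\}.$$
An arm *wins* at time $t$ if it is alone in the band. The race is *open* at time $t$ if fewer than $N$ distinct arms have won during $[t_0,t-1]$.

At each time $t$ with $t_0\le t<T$, the level takes four steps.

1. **Race.** Every open race nominates its band. A group may nominate at most $P$ distinct arms during the level, and any further arms it nominates are ignored.
2. **Audit.** Every arm with $S_i(t)>A(t)+40Lw$ is nominated.
3. **Extend or double.** If the level has nominated at most $3QP$ distinct arms so far, they are all put on the list. Otherwise the level is *abandoned*: its nominations at time $t$ are discarded, and level $k+1$ starts at the same time $t$.
4. **Pull.** Round $t+1$ is played by the following rule.

The rule is Exp3-IX with fixed share (Neu, 2015; Herbster & Warmuth, 1998), restarted at each level. It has $K=8QP=w^2/T$ slots. Slot $j$ holds the $j$th listed arm, or arm 1 if the list is shorter. There is room, since the list has at most $1+\frac43\cdot3QP\le K$ arms.

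Let $y_t(j)$ be one minus the reward of the arm in slot $j$, and let $\gamma=L/w$. Starting from the uniform distribution, the rule draws a slot $J_t\sim p_t$ and sets
$$\hat y_t(j)=\frac{y_t(j)\mathbf 1\{J_t=j\}}{p_t(j)+\gamma},\qquad p_{t+1}(j)=\Big(1-\frac1T\Big)\frac{p_t(j)e^{-\gamma\hat y_t(j)}}{\sum_lp_t(l)e^{-\gamma\hat y_t(l)}}+\frac1{KT}.$$
A level with $4^k\ge n$ is never abandoned, so the learner runs in time polynomial in $n$ and $T$.

**Theorem 2 (The index is all that can be extracted).** *For every base table and every adversary, race-and-audit satisfies*

*(a) $\mathbb E[\mathrm{Reg}]\le C\,\mathbb E[H]\ln^2(nT)$;*

*(b) $\mathbb E[D]\le C\,\mathbb E[H^2]\ln^2(nT)/T$.*

By Theorem 1 and Proposition 1(c), both parts are optimal up to logarithmic factors.

**Corollary 1 (Rings, caps and budgets).** *Let $n\ge T$. Under each constraint in Table 1, the minimax value of $\mathbb E[\mathrm{Reg}]$ lies between $\Omega(R)$ and $CR\ln^2(nT)$.*

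Table 1: What an attack can buy. One learner attains all three rows.

| constraint on the attack | range | rate $R$ |
|---|---|---|
| at most $M$ arms are displaced, by any amount | $1\le M\le T$ | $\sqrt{MT}$ |
| every arm is displaced by at most $c$ | $c\le T$ | $\sqrt T+c$ |
| the total displacement $\sum_ic_i$ is at most $B$ | $B\le T^2$ | $\sqrt T+(BT)^{1/3}$ |

The second row also holds for ordinary regret, because $b_i\le2c$. It covers accurate scores that arrive $d$ rounds late, so immediate bandit feedback turns the usual $\sqrt{dT}$ cost of delay into an additive one. By the third row, self-promotion of total size $T$ buys only about $T^{2/3}$.

### 4.2 Why the list stays short

The audit controls regret directly. An unlisted arm advertises little more than the learner has earned, and the bandit rule keeps up with an arm once it is listed. The work is to show that a level with $h\ge H$ rarely overflows.

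**A change of leader is profitable.** An arm is listed when it comes within $\sigma$ of the top. If it then climbs to the top, a learner that follows it gains about $\sigma$ more than the top does. A race that closes has had $N$ winners, so it has paid a surplus of order $L\sigma$. This covers the cost of using perturbations twice as large. The learner therefore keeps up with the finest race that is still open, however coarse that race is.

**Few arms come close to the top.** An arm near the top would have won had its $Z_i$ been larger by a constant. So the expected number of such arms is $O(N)$ per race. We make this count on the base table, with margins wider than $h$. It then holds for all score errors of size $h$ at once, including errors chosen with knowledge of $Z$.

**One clean group limits the audit.** By (1), heavily displaced arms spoil at most half of the groups. A lightly displaced arm that triggers the audit is above the top of an open race in an unspoiled group. Had it been assigned to that group, it would have won with constant probability. So there are only $O(QN)$ such arms per scale in expectation. The learner never needs to know which groups are clean.

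## 5 ENDORSEMENTS

Consider the rating channel of Anonymous (2026). Arm $i$ succeeds in round $t$ with a probability $\mu_t(i)$ fixed in advance. In each round, $a\le n$ honest raters each pick a uniform arm $i$ and rate it positively with probability $\mu_t(i)$. All these draws are independent. Put $q=a/n$.

An adversary who sees the past adds $f_i$ positive ratings to arm $i$ over the run, and any number of negative ratings. We take $S_i(t)$ to be the number of positive ratings so far, divided by $q$. Fabricated negatives then have no effect.

**Corollary 2 (Price of stealth).** *With these scores, the expected ordinary regret of race-and-audit is at most*
$$\Gamma=CL^2\Big(\sqrt{TL/q}+L/q+\mathbb E[H(f/q)]\Big).$$
*If $f_i\le c^+$ for all $i$, then $H(f/q)\le\sqrt T+c^+/q$, whatever the size of the ring.*

*Suppose further that every arm has a constant quality, except that adversarial arms fail with probability at least $\rho$ after a switch round. Suppose an arm of highest quality is honest and fails with probability at most $\beta<\rho$. Then the expected fraud, meaning the number of failed pulls of adversarial arms after the switch, is at most $\Gamma/(\rho-\beta)$.*

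## 6 RELATED WORK

**Learning with few experts.** The closest technical result is Few Experts (2026). With exact full information and an oblivious adversary, it obtains regret $\tilde O(\sqrt T)$ from polylogarithmically many distinct experts. It also shows that an adaptive adversary can force linearly many. The case $c\equiv0$ of Theorem 2 is, up to logarithms, that upper bound, and is not new. Their guarantee also implies tolerance of per-round falsifications that are fixed in advance and have a small absolute sum on each arm. Theorem 2 allows adaptive errors, bounds only their running sum, permits many arms to be arbitrary, and adapts to the whole unknown profile.

**Corruption and strategic arms.** Lykouris et al. (2018), Gupta et al. (2019) and Amir et al. (2020) corrupt stochastic feedback and pay linearly in a corruption budget. Feng et al. (2020) let arms inflate their own rewards and pay linearly in the total budget. In these models the learner's own observations are falsified. Here they are real, which is what permits a cube root. Rangi et al. (2022) study verified observations as a defense in stochastic bandits.

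**Side observations and delay.** Kocák et al. (2016) treat side observations with zero-mean noise. Wei et al. (2020) use loss predictors and measure their error round by round. Weinberger & Ordentlich (2002) show that delayed full information costs order $\sqrt{dT}$, and Proposition 1(b) uses their block construction.

**Dishonest raters.** Awerbuch & Kleinberg (2008) and Christiano (2016) learn which identified users to trust. Our learner sees only an anonymous total for each arm.

**Techniques.** Exponential perturbations and the argument that shifts one of them are due to Kalai & Vempala (2005). Committing at random to a rising candidate goes back to Awerbuch et al. (1996). Counting the outsiders that beat a random sample follows Clarkson (1995). Lemma 1 is the analysis of Neu (2015), written for intervals, and Theorem 1 embeds the lower bound of Auer et al. (2002).

## 7 DISCUSSION AND LIMITATIONS

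**What remains open.** The bounds differ by $\ln^2(nT)$. Some logarithm is needed, since honest scores already cost $\sqrt{T\ln n}$. We do not prove the conjecture of Anonymous (2026), which compares Thompson sampling's fraud with and without a ring. Corollary 2 gives a ring-independent bound for a different learner. The attack in Theorem 1 uses errors that both rise and fall, and narrower classes of attack may be cheaper to withstand.

**Scope.** The base table must not depend on the learner's coins. Arms that react to the learner are covered, but their reaction is charged as displacement. Understatement of the benchmark arm is paid for linearly, as Proposition 1(a) requires. Corollary 2 assumes a known, uniform rating rate, and it improves on bandit feedback only when the number of ratings per round exceeds a power of $L$. If $c^+$ is of order $qT$, its bound is no better than that for an uncapped ring.

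**Constants.** We have not optimized constants or run experiments. The bounds say nothing at a few hundred arms and a thousand rounds.

## REFERENCES

Idan Amir, Idan Attias, Tomer Koren, Roi Livni, and Yishay Mansour. Prediction with corrupted expert advice. In *NeurIPS*, 2020.

Anonymous. Coordination has a price: Social evidence and manufactured tails in many-armed bandits. Submitted to ICLR 2027, 2026.

Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

Baruch Awerbuch, Yossi Azar, Amos Fiat, and Tom Leighton. Making commitments in the face of uncertainty: How to pick a winner almost every time. In *STOC*, 1996.

Baruch Awerbuch and Robert Kleinberg. Competitive collaborative learning. *Journal of Computer and System Sciences*, 74(8), 2008.

Mohsen Bayati, Nima Hamidi, Ramesh Johari, and Khashayar Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. In *NeurIPS*, 2020.

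Paul Christiano. Collaborative prediction with expert advice. arXiv:1603.06265, 2016.

Kenneth L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

Zhe Feng, David C. Parkes, and Haifeng Xu. The intrinsic robustness of stochastic bandits to strategic manipulation. In *ICML*, 2020.

[Few Experts] A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.

Anupam Gupta, Tomer Koren, and Kunal Talwar. Better algorithms for stochastic bandits with adversarial corruptions. In *COLT*, 2019.

Mark Herbster and Manfred K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2), 1998.

Adam Kalai and Santosh Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

Tomáš Kocák, Gergely Neu, and Michal Valko. Online learning with noisy side observations. In *AISTATS*, 2016.

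Thodoris Lykouris, Vahab Mirrokni, and Renato Paes Leme. Stochastic bandits robust to adversarial corruptions. In *STOC*, 2018.

Gergely Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NeurIPS*, 2015.

Anshuka Rangi, Long Tran-Thanh, Haifeng Xu, and Massimo Franceschetti. Saving stochastic bandits from poisoning attacks via limited data verification. In *AAAI*, 2022.

Chen-Yu Wei, Haipeng Luo, and Alekh Agarwal. Taking a hint: How to leverage loss predictors in contextual bandits? In *COLT*, 2020.

Marcelo J. Weinberger and Erik Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48(7), 2002.

## A PROOFS: THEOREM 1 AND PROPOSITION 1

Each construction is a distribution over instances that does not depend on the learner's coins. A bound on the average therefore holds for some fixed instance. Arms not mentioned pay 0 and have score 0, and $r=x$ throughout.

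**Theorem 1.** Let $R=\min\{H(\bar c),T\}$. Suppose first that $R\le10\sqrt T$. Give two arms independent fair Bernoulli rewards and honest scores. The learner earns at most $T/2$ in expectation, while the better arm earns $T/2+\frac12\mathbb E|G_1(T)-G_2(T)|=T/2+\Omega(\sqrt T)$.

Now let $R>10\sqrt T$ and $m=\lceil R^2/T\rceil$. By the definition of $H$, some $m'\le n$ has $\bar c_{m'}\ge R$ and $m'\ge R^2/T$. Hence $m\le n$ and $\bar c_m\ge R$. Draw $J$ uniformly from $\{1,\dots,m\}$ and put $\Delta=R/(8T)\le1/8$. The first $m$ arms have independent Bernoulli rewards, with mean $\frac12+\Delta$ for arm $J$ and $\frac12$ for the others.

For $i\le m$ and $t\ge1$, let $S_i(t)$ be the point of $[G_i(t),G_i(t)+R]$ nearest to $(t+R)/2$. This attack is promotional and respects the limits. If every $G_i(t)$ is within $3R/8$ of its mean given $J$, then $|G_i(t)-t/2|\le R/2$, and all these scores equal $(t+R)/2$. By Hoeffding's maximal inequality, this fails with probability at most $2m\exp(-9R^2/(32T))<0.01$.

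Consider a copy of the learner, with the same coins, that is always shown $(t+R)/2$ for these arms. It makes the same pulls as the learner with probability at least $0.99$. Let $T_j$ be its number of pulls of arm $j$. Write $\mathbb E_j$ for expectation given $J=j$, and $\mathbb E_0$ for expectation when all $m$ means are $\frac12$. Since $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$, the chain rule and Pinsker's inequality give
$$\mathbb E_jT_j\le\mathbb E_0T_j+T\sqrt{2\Delta^2\,\mathbb E_0T_j}.$$
Average over $j$ and use $\sum_j\mathbb E_0T_j\le T$:
$$\mathbb E\,T_J\le T/m+T\sqrt{2\Delta^2T/m}\le T/100+T/\sqrt{32}<0.19\,T.$$
The learner itself thus pulls $J$ at most $0.2T$ times in expectation. Every other pull loses at least $\Delta$ in expectation, so the regret is at least $0.8\Delta T=R/10$. □

**Proposition 1(a).** A uniformly random arm pays 1 in the first $b$ rounds and 0 afterwards, and all scores stay 0. Only one arm is displaced, so $H=\sqrt T$. The first $b$ pulls find that arm with probability at most $b/n\le\frac12$. □

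**Proposition 1(b).** Use $\lfloor T/c\rfloor$ blocks of length $c$, followed by zero rewards. In each block a fair coin selects which of two arms pays 1 throughout. Inside a block both scores rise by 1 per round, and at its end they are corrected. The scores reveal nothing about the current coin, so the learner earns $c/2$ per block in expectation. The better arm exceeds this total by $\Omega(c\sqrt{\lfloor T/c\rfloor})=\Omega(\sqrt{cT})$ in expectation. □

**Proposition 1(c).** Each of $M$ arms has score $S_i(t)=t$. One of them, chosen uniformly, always pays 1, and the others pay 0. The learner must find the paying arm with probability at least $\frac12$. Its observations until then do not depend on which arm it is. So the first $\lfloor M/4\rfloor$ distinct arms tried include it with probability at most $\frac14$. Hence $\Pr(D>M/4)\ge\frac14$. □

## B PROOFS: THEOREM 2 AND COROLLARIES 1 AND 2

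We use $L\ge9$, $h\ge1$ and $w\ge3600h$ without comment.

### B.1 Regret at a given level

**Lemma 1 (Following a listed arm).** *There is an event $\mathcal E$ of probability at least $1-1/(nT)$ on which the following holds. If one level plays all the rounds $s+1,\dots,t$, and arm $i$ is on the list after the update at time $s$, then*
$$A(t)-A(s)\ge G_i(t)-G_i(s)-4w-2Lw(t-s)/T.$$

*Proof.* We have $\gamma K=Lw/T$. If this exceeds 1, the claim is trivial. So consider levels with $\gamma K\le1$. They have $K\le T$, and together they have at most $2T$ slots.

The inequality $z/(1+z)\le\ln(1+z)$ gives
$$\gamma\hat y_u(j)\le\ln\big(1+\gamma y_u(j)\mathbf 1\{J_u=j\}/p_u(j)\big).$$
Given everything before $J_u$ is drawn, $\exp(\gamma\hat y_u(j)-\gamma y_u(j))$ therefore has mean at most 1. Fix a level, a slot $j$ and an interval $I$ of rounds, and count rounds not played by that level as zero. By Markov's inequality,
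$$\sum_{u\in I}\big(\hat y_u(j)-y_u(j)\big)\le L/\gamma=w\tag{2}$$
except with probability $e^{-L}$. Let $\mathcal E$ be the event that (2) always holds. Its complement has probability at most $2T^3e^{-L}\le1/(nT)$.

Use $\ln z\le z-1$, the bound $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and $p_u(l)\hat y_u(l)\le1$. The update then gives
$$\ln\frac{p_{u+1}(j)}{p_u(j)}\ge-\frac2T-\gamma\hat y_u(j)+\gamma\langle p_u,\hat y_u\rangle-\frac{\gamma^2}2\sum_l\hat y_u(l).$$
Also $\langle p_u,\hat y_u\rangle=y_u(J_u)-\gamma\sum_l\hat y_u(l)$. Sum over $I=\{s+1,\dots,t\}$. The left side totals at most $\ln(KT)\le L-2$, so
$$\sum_Iy_u(J_u)\le\sum_I\hat y_u(j)+w+\frac{3\gamma}2\sum_l\sum_I\hat y_u(l).$$
By (2), the right side is at most $\sum_Iy_u(j)+2w+\frac32\gamma K(|I|+w)$. Take $j$ to be the slot of arm $i$, and use $\gamma K=Lw/T\le1$. □

**Lemma 2 (The audit bounds regret).** *On $\mathcal E$, if level $k$ plays round $t$, then every arm satisfies $G_i(t)-A(t)\le b_i+46Lw_k$.*

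*Proof.* Let $s\le t-1$ be the last time after whose update $i$ is unlisted. The level that played round $s+1$ did not nominate $i$ in its audit, so $S_i(s)\le A(s)+40Lw_k$. Hence
$$G_i(s+1)-A(s+1)\le b_i+40Lw_k+1.$$
If there is no such time, this holds with $s=-1$. Rounds $s+2,\dots,t$ split into at most one interval per level, and $i$ is listed before each of them. By Lemma 1 they add at most $\sum_{k'\le k}(4+2L)w_{k'}\le(8+4L)w_k$. □

### B.2 Few arms come close to the top

Fix a level and condition on the history before its coins are drawn. This fixes $t_0$. The definitions in this subsection use only those coins and the base table, so the adversary cannot affect them.

Fix a group $g$ and a scale $\sigma$. Put $V_i=\sigma Z_i$ for $i\in g$ and $V_i=-\infty$ otherwise, and let
$$m_i(t)=\max_{j\ne i}\big(X_j(t)+V_j\big).$$

- Arm $i\in g$ *dominates* at time $t$ if $X_i(t)+V_i\ge m_i(t)+2\sigma$. At most one arm dominates at a time.
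- A time $t\in[t_0,T]$ is *early* if fewer than $N$ distinct arms dominate during $[t_0,t-1]$.
- An arm $i$, in $g$ or not, is *close* if $X_i(t)+\max\{V_i,0\}\ge m_i(t)-2\sigma$ at some early time $t$.

**Lemma 3 (Counting close arms).** *In expectation, at most $e^4N$ arms in $g$ are close, and at most $e^4QN$ arms outside $g$ are close.*

*Proof.* Let $F_i$ be the event that $i$ is among the first $N$ distinct arms to dominate from time $t_0$ on. Then $\sum_i\Pr(F_i)\le N$.

Fix $i$ and condition on $(V_j)_{j\ne i}$. Suppose that $i$ is close when $V_i=v$, as witnessed by the early time $t$. Replace $v$ by any $v'\ge\max\{v,0\}+4\sigma$. Now $i$ dominates at $t$. Raising $V_i$ cannot make another arm dominate, so fewer than $N$ other arms dominate before $t$. Thus $F_i$ holds under $v'$.

For members, shifting $Z_i$ by 4 multiplies its density by $e^{-4}$. This gives $\Pr(i\in g,\ i\text{ close})\le e^4\Pr(F_i)$.

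If $i$ is close when $V_i=-\infty$, then $F_i$ holds whenever $i\in g$ and $Z_i\ge4$, an event of probability $e^{-4}/Q$. This gives $\Pr(i\notin g,\ i\text{ close})\le e^4Q\Pr(F_i)$. Sum both bounds over $i$. □

Call a group *regular* if at most $P$ members and at most $QP$ outsiders are close at some scale. Call the level *lucky* if $\max_iZ_i\le L$ and more than half of its groups are regular.

There are $L$ scales, and $e^4NL<273L^2$. By Lemma 3 and Markov's inequality, a group is irregular with probability at most $0.055$. A second use of Markov's inequality gives
$$\Pr(\text{the level is unlucky}\mid\text{history})\le0.11+ne^{-L}\le1/8.\tag{3}$$

### B.3 A lucky level with $h\ge H$ survives

This subsection is deterministic. Fix a run in $\mathcal E$ and a lucky level with $h\ge H$. A time $t$ is *active* if $t_0\le t<T$ and the level was not abandoned before $t$. In that case the level has played rounds $t_0+1,\dots,t$, and its nominations before $t$ have been listed.

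Call arm $i$ *light* if $c_i\le h$, and *heavy* otherwise. By (1), at most $4^k=Q/2$ arms are heavy. So some regular group $g$ contains no heavy arm. If $g$ is empty, every arm is a close outsider, so $n\le QP$ and the level cannot be abandoned. Assume from now on that $g$ is nonempty, and drop it from the notation.

Light arms have $|S_i-X_i|\le h$, and $2h\le\sigma$. Three facts follow.

**(F1)** An arm that dominates also wins. So a time at which a race is open is early for its scale.

**(F2)** Every arm in the band of an open race is close. Since $g$ is regular, its quota never causes a nomination to be ignored.

**(F3)** The race at the largest scale is always open. Indeed, that scale exceeds $T+4h$. Two distinct winners would require a difference $S_i-S_j$ to change by at least $2\sigma$, but it can change by at most $T+4h$.

**Lemma 4 (A change of leader is profitable).** *Suppose $t$ is active and the race at scale $\sigma$ is open at $t$. Let $t_0\le s\le t$, and let $W$ distinct arms win this race during $[s,t]$. Then*
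$$A(t)-A(s)\ge U_\sigma(t)-U_\sigma(s)+(W/2-1)\sigma-2Lw(t-s)/T.$$

*Proof.* If $s=t$, then $W\le1$ and the claim holds. Let $s<t$. For $i\in g$, define the gap $d_i(u)=U_\sigma(u)-S_i(u)-\sigma Z_i\ge0$. In one round, every light score changes by an amount in $[-2h,1+2h]$, and so does $U_\sigma$. A gap therefore changes by at most $5h$ per round.

Build a path backwards from $u_1=t$. Given $u_l>s$, choose $i_l\in g$ with $d_{i_l}(u_l)=0$. Let $u_{l+1}$ be the smallest $u\ge s$ such that $i_l$ is in the band throughout $[u,u_l]$. Since $5h<\sigma$, we have $u_{l+1}<u_l$. The construction ends with $u_{p+1}=s$ for some $p\ge1$.

At every time in $[s,t]$, some $i_l$ is in the band. A winner is alone in the band, so every winner is one of the $i_l$. Hence $p\ge W$.

For $l<p$, arm $i_l$ is outside the band at time $u_{l+1}-1$, so $d_{i_l}(u_{l+1})\ge\sigma-5h$. For every $l\le p$, the bound $|G_i-S_i|\le2h$ gives
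$$G_{i_l}(u_l)-G_{i_l}(u_{l+1})\ge U_\sigma(u_l)-U_\sigma(u_{l+1})+d_{i_l}(u_{l+1})-4h.$$
The race was open at time $u_{l+1}<t$, so by (F2) arm $i_l$ was listed then. Apply Lemma 1 to each of the $p$ pieces and add:
$$A(t)-A(s)\ge U_\sigma(t)-U_\sigma(s)+(p-1)(\sigma-5h)-p(4h+4w)-2Lw(t-s)/T.$$
Finally, $\sigma\ge10w$ gives
$$(p-1)(\sigma-5h)-p(4h+4w)\ge p(\sigma-5w)-\sigma\ge(p/2-1)\sigma.\qquad\square$$

**Lemma 5 (Keeping up).** *Let $t$ be active, and let $\sigma$ be the smallest scale whose race is open at $t$. Then $U_\sigma(t)\le A(t)+40Lw$.*

*Proof.* The scale exists by (F3). If $t_0\ge1$, round $t_0$ was played by a lower level. For a light arm, Lemma 2 and the bounds $b_i\le2h$ and $S_i\le G_i+2h$ give
$$S_i(t_0)\le A(t_0)+23Lw+4h\le A(t_0)+24Lw.$$
This also holds if $t_0=0$. Since $Z_i\le L$, every scale $\sigma'$ satisfies
$$U_{\sigma'}(t_0)\le A(t_0)+24Lw+L\sigma'.\tag{4}$$

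If $\sigma=10w$, Lemma 4 on $[t_0,t]$ and (4) give
$$A(t)\ge U_\sigma(t)-24Lw-10(L+1)w-2Lw\ge U_\sigma(t)-40Lw.$$

Otherwise the race at scale $\sigma'=\sigma/2$ is no longer open. Let $s<t$ be the time at which its $N$th distinct winner first won. It was still open at $s$, so Lemma 4 and (4) give
$$A(s)\ge U_{\sigma'}(s)-24Lw+(N/2-1-L)\sigma'-2Lw(s-t_0)/T.$$
Lemma 4 at scale $\sigma$ gives
$$A(t)-A(s)\ge U_\sigma(t)-U_\sigma(s)-2\sigma'-2Lw(t-s)/T.$$
Moreover $U_\sigma(s)\le U_{\sigma'}(s)+L\sigma'$. Together these yield
$$A(t)\ge U_\sigma(t)-26Lw+(N/2-3-2L)\sigma'.$$
The last term is nonnegative because $N=5L$. □

**Lemma 6 (No overflow).** *The level is never abandoned.*

*Proof.* Suppose the audit nominates a light arm $i$ at an active time $t$. With $\sigma$ as in Lemma 5, we have $S_i(t)>U_\sigma(t)$. Since $i$ and all members of $g$ are light, $X_i(t)\ge m_i(t)-2h$. By (F1) the time $t$ is early, so $i$ is close.

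Over all active times, the audit therefore nominates at most $Q/2$ heavy arms, $P$ members of $g$ and $QP$ other arms. The races nominate at most $QP$ arms, by their quotas. The total is at most $2QP+P+Q/2\le3QP$. □

### B.4 Completing the proofs

**Theorem 2.** Let $\pi_k$ be the probability that level $k$ is reached. By Lemma 6, level $k$ can be abandoned only if $H>h_k$, or it is unlucky, or $\mathcal E$ fails. With (3), this gives
$$\pi_{k+1}\le\Pr(H>h_k)+\frac{\pi_k}8+\frac1{nT}.$$
Also $\pi_{k+1}=0$ unless $4^k<n$.

For $\alpha\in\{1,2\}$, let $\Sigma_\alpha=\sum_kh_k^\alpha\pi_k$, which is a finite sum. Geometric summation gives $\sum_{k:h_k<H}h_k^\alpha\le2H^\alpha$ and $\sum_{k:4^k<n}h_k^\alpha\le2nT$. Since $h_{k+1}^\alpha\le4h_k^\alpha$,
$$\Sigma_\alpha\le T^{\alpha/2}+4\Big(2\,\mathbb E[H^\alpha]+\frac{\Sigma_\alpha}8+2\Big).$$
As $H\ge\sqrt T\ge\sqrt2$, it follows that $\Sigma_\alpha\le30\,\mathbb E[H^\alpha]$.

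Let $h_*$ be the guess of the last level, so that $\mathbb E[h_*^\alpha]\le\Sigma_\alpha$. On $\mathcal E$, Lemma 2 gives $\mathrm{Reg}\le46\cdot400\,L^2h_*$. Off $\mathcal E$ we have $\mathrm{Reg}\le T$, which contributes at most 1 in expectation. This proves (a). The breadth is at most the last level's number of slots, $16Ph_*^2/T$, which proves (b). □

**Corollary 1.** The first two constraints give $H\le\sqrt{MT}$ and $H\le\sqrt T+c$. Under the third, $c_{(m)}\le B/m$, and
$$\min\{B/m,\sqrt{mT}\}\le(B/m)^{1/3}(mT)^{1/3}=(BT)^{1/3}.$$
Theorem 2 gives the upper bounds.

For the lower bounds, apply Theorem 1. In the first row, give $M$ arms the limit $T$. In the second, give all arms the limit $c$. In the third we may assume $B\ge\sqrt T$. Give $m=\lfloor(B^2/T)^{1/3}\rfloor\le n$ arms the limit $B/m$. The index is then at least $(BT)^{1/3}/\sqrt2$. □

**Corollary 2.** Take the realized outcomes of all arms as the base table. Conditionally on it, Theorem 2 applies with $r=x$.

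Apply Bernstein's inequality and a union bound over $i$ and $t$. With probability at least $1-1/(nT)$, the honest part of every $S_i(t)$ is within $\nu=C(\sqrt{TL/q}+L/q)$ of $X_i(t)$. On this event $b_i\le\nu$ and $c_i\le\nu+f_i/q$, so $H\le\nu+H(f/q)$. Off this event $b_i\le T$ and $H\le\sqrt{nT}$, and each contributes at most 1 in expectation. Theorem 2(a) gives the regret bound.

For fraud, compare the learner with the honest arm of highest quality. The choice $I_t$ is independent of the outcomes of round $t$. Every pull therefore has nonnegative expected regret, and every pull of an adversarial arm after the switch has expected regret at least $\rho-\beta$. Fraud is at most the number of such pulls. □
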